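# The Price of the Value Function in Offline Regularised Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models can be aligned from *single-trajectory* logs, in which each prompt comes with one completion and one rating. Direct Reward Optimisation (DRO) does this by fitting a policy and a value function jointly, and Richemond et al. (2024) prove that the optimal pair is the unique minimiser of its loss. Their theorem assumes infinite data, full support and an unrestricted value function. We extend it to finite data, partial coverage and restricted value classes.

Suppose that the optimal policy lies in a class $\Pi$ and is covered by the logs with density ratio at most $C$. It then suffices that *either* the optimal value lies in a class $\mathcal V$ *or* the unknown behaviour policy lies in a class $\mathcal M$. With $n$ samples and regularisation $\tau\le1$, a single estimator has regret of order

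$$\min\left\{\frac{C\log|\Pi|}{\tau n},\sqrt{\frac{C\log|\Pi|}{n}}\right\}+\frac{C}{\log C}\cdot\frac{\min\{\log|\mathcal V|,\log|\mathcal M|\}}{n}.$$

For $C\ge4$, we prove that this rate, capped at one, is minimax optimal up to absolute constants. The minimiser of the empirical DRO loss can pay $C\log|\mathcal V|/(\tau n)$, even when its value class is correct.

## 1 Introduction

The optimal policy of a KL-regularised alignment problem determines the reward only up to a function of the prompt, the soft value. Methods that compare two completions of one prompt, such as direct preference optimisation (Rafailov et al., 2023), cancel this function by subtraction. User logs rarely contain such pairs. They typically record one completion and a noisy rating.

Richemond et al. (2024) designed DRO for these logs. It learns the soft value alongside the policy by least squares. Their Theorem 1 states that, if the behaviour and reference policies have the same support, the optimal policy and value form the unique global optimum of the population loss.

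The guarantee depends on the value function being free to take any shape. On a dataset where no prompt repeats, however, a free value function absorbs every residual, and all policies reach zero loss. The value class must therefore be restricted. A class that is too small biases the policy, and a large one fits the noise. We ask what must be known about the value in order to recover the policy, and how many samples this knowledge costs. We prove the following.

- **Identification.** We extend the uniqueness theorem to convex value classes and to a family of reweighted optimality conditions. The optimal policy is the only solution if either the value class or the weights are correct (Theorem 1).
- **Finite samples.** We construct an estimator, DRO-B, that attains the rate in the abstract without knowing which of $\mathcal V$ and $\mathcal M$ is correct. The guarantee also allows both classes to be inexact and the optimal policy to be only partly covered (Theorem 2).
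- **Optimality.** We prove a matching lower bound, including the factor $C/\log C$ (Theorem 3). We also show that minimising the DRO loss is worse in the value term by a factor of order $(\log C)/\tau$ (Proposition 1).

## 2 Background

**Single-trajectory data.** The sets of prompts and completions are finite, and none of our upper bounds depends on their sizes. We observe independent triplets $(x_t,y_t,R_t)_{t=1}^n$ with $x_t\sim\rho$, $y_t\sim\mu(\cdot|x_t)$ and $R_t\in[0,1]$. The rating has conditional mean $r(x_t,y_t)$, where $r$ takes values in $[0,1]$. The learner does not know $\rho$, $\mu$ or $r$. We write $a\lesssim b$ when $a\le cb$ for an absolute constant $c$.

**Regularised objective.** Fix $\tau\in(0,1]$ and a known reference policy $\pi_{\rm ref}$ with full support. The goal is to maximise

$$J(\pi)=\mathbb E_{x\sim\rho}\big[\mathbb E_{y\sim\pi(\cdot|x)}r(x,y)-\tau\,\mathrm{KL}(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x))\big].$$

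Put $g_\pi=\tau\log(\pi/\pi_{\rm ref})$ and $V^*(x)=\tau\log\mathbb E_{y\sim\pi_{\rm ref}(\cdot|x)}e^{r(x,y)/\tau}$. The maximiser $\pi^*$ and the regret satisfy the standard identities

$$r=V^*+g_{\pi^*},\qquad \mathrm{Reg}(\pi):=J(\pi^*)-J(\pi)=\tau\,\mathbb E_{x\sim\rho}\mathrm{KL}(\pi(\cdot|x)\,\|\,\pi^*(\cdot|x)).\tag{1}$$

In particular, $V^*\in[0,1]$ and $|g_{\pi^*}|\le1$.

**The DRO loss.** Richemond et al. (2024) minimise

$$\mathcal L(\pi,V)=\tfrac12\,\mathbb E_{x\sim\rho,\,y\sim\mu(\cdot|x)}\big[(r(x,y)-V(x)-g_\pi(x,y))^2\big].$$

Its empirical version averages over the dataset and uses $R_t$ in place of $r(x_t,y_t)$.

## 3 Balanced Direct Reward Optimisation (DRO-B)

We first treat identification with infinite data. We then state the main finite-sample theorem and describe the estimator that achieves it.

### 3.1 Identification with a restricted value function

Let $\mathcal V$ be a set of functions of the prompt, and let $\nu$ be a policy with full support, which serves as a guess for $\mu$. Consider a pair $(\pi,V)$ in which $\pi$ has full support and $V\in\mathcal V$. We call it **$\nu$-balanced** if $V$ minimises $\mathcal L(\pi,\cdot)$ over $\mathcal V$ and

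$$\mathbb E_{x\sim\rho,\,y\sim\mu(\cdot|x)}\left[\frac{\pi'(y|x)-\pi(y|x)}{\nu(y|x)}\big(r(x,y)-V(x)-g_\pi(x,y)\big)\right]\le0\quad\text{for every policy }\pi'.\tag{2}$$

**Theorem 1.** *Suppose that $\rho$ and $\mu$ have full support and that $\mathcal V$ is convex.*

*(a) If $V^*\in\mathcal V$, then for every $\nu$ the only $\nu$-balanced pair is $(\pi^*,V^*)$.*

*(b) If $\nu=\mu$, the balanced pairs are exactly the pairs $(\pi^*,V)$ in which $V$ is a closest point of $\mathcal V$ to $V^*$ in $L^2(\rho)$.*

*Proof.* Let $D=r-V-g_\pi$. Take $\pi'$ equal to $\pi$ except at one prompt $x$, where it is a point mass. Condition (2) then says that no value of $\mu D/\nu$ at $x$ exceeds its average under $\pi(\cdot|x)$. Since $\pi$ has full support, (2) is equivalent to

$$D(x,y)=c(x)\,\nu(y|x)/\mu(y|x)\quad\text{for some function }c.$$

If $\nu=\mu$, this says that $D$ does not depend on $y$, which by (1) is equivalent to $\pi=\pi^*$. Part (b) follows because $\mathcal L(\pi^*,V)=\frac12\mathbb E_\rho(V^*-V)^2$.

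For (a), the pair $(\pi^*,V^*)$ has $D=0$ and is balanced. Now take any balanced pair. Summing $\pi=\pi^*e^{(V^*-V-D)/\tau}$ over completions gives

$$V^*(x)-V(x)=-\tau\log\mathbb E_{y\sim\pi^*(\cdot|x)}e^{-D(x,y)/\tau}.$$

Hence $V^*(x)-V(x)$ has the same sign as $c(x)$. The mean of $D(x,\cdot)$ under $\mu(\cdot|x)$ is $c(x)$, so optimality of $V$ along the segment towards $V^*$ gives $\mathbb E_\rho[c\,(V^*-V)]\le0$. Therefore $c=0$, and then $V=V^*$ and $\pi=\pi^*$. ∎

**Remarks.** With $\nu=\pi$, condition (2) is the first-order condition for minimising $\mathcal L(\cdot,V)$. Part (a) thus contains Theorem 1 of Richemond et al. (2024). It extends that theorem to all stationary points, and to every convex class containing $V^*$. Cao et al. (2026) showed that a correct baseline or correct importance weights are necessary for $\pi^*$ to be stationary. The two parts of Theorem 1 give uniqueness in these two cases.

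**Sensitivity of DRO to the value.** The proof also shows that $\pi^*$ is stationary for $\mathcal L(\cdot,V)$ only if every prompt has $V(x)=V^*(x)$ or $\mu(\cdot|x)=\pi^*(\cdot|x)$. Off-policy, any error in the value moves the DRO optimum. Part (b) says that a model of the behaviour policy removes this dependence.

### 3.2 Estimation and approximation error

From now on the learner has three finite nonempty classes: policies $\Pi$, value functions $\mathcal V$ with range in $[0,1]$, and behaviour models $\mathcal M$. We assume that $\pi^*\in\Pi$. We also take $|g_\pi|\le1$ on $\Pi$, which loses nothing because a policy violating this bound cannot be $\pi^*$.

For parameters $C\ge1$ and $\delta\in(0,1)$, set

$$\ell=\log\frac{24|\Pi|^2}{\delta},\qquad\tau_n=\max\Big\{\tau,\sqrt{C\ell/n}\Big\}.$$

Three quantities, all unknown to the learner, measure the two approximation errors and the lack of coverage:

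$$\varepsilon_{\mathcal V}^2=\min_{V\in\mathcal V}\mathbb E_\rho(V-V^*)^2,\qquad\varepsilon_{\mathcal M}^2=\min_{m\in\mathcal M}\mathbb E_\rho\sum_y\big(\sqrt{m(y|x)}-\sqrt{\mu(y|x)}\big)^2,$$

$$\kappa=\mathbb E_\rho\sum_y\big(\pi^*(y|x)-C\mu(y|x)\big)_+.$$

**Theorem 2.** *For every behaviour policy $\mu$, with probability at least $1-\delta$, the output $\hat\pi\in\Pi$ of Algorithm 1 satisfies*

$$\mathrm{Reg}(\hat\pi)\lesssim\frac{C\ell}{n\tau_n}+C\min\left\{\frac{\log|\mathcal V|}{n\log(2C)}+\frac{\varepsilon_{\mathcal V}^2}{\tau_n},\ \frac{\log|\mathcal M|}{n\log(2C)}+\frac{\varepsilon_{\mathcal M}^2}{\tau_n}\right\}+\kappa.$$

*Proof.* See Appendix A.1. ∎

The first term equals $\min\{C\ell/(\tau n),\sqrt{C\ell/n}\}$. We note three consequences.

- **Only $\pi^*$ needs coverage.** If $\pi^*\le C\mu$, then $\kappa=0$, whatever the other policies in $\Pi$ do. If the supports of $\mu$ and $\pi_{\rm ref}$ differ, the bound still holds, and the cost is the uncovered mass of $\pi^*$.
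- **The value class can be much larger than the policy class.** If $V^*\in\mathcal V$, no knowledge of $\mu$ is needed. The rate is unchanged as long as $\log|\mathcal V|\lesssim\ell\log(2C)/\tau_n$.
- **The value class can be wrong.** If $\mu\in\mathcal M$, then $V^*$ may be arbitrary. When the logs come from a known deployed model, $\mathcal M=\{\mu\}$ and the middle term vanishes.

### 3.3 The algorithm

We turn (2) into a comparison between pairs of policies. This requires a guess $\nu$ and a value for each candidate policy. We choose both afresh at each row of the dataset, after reading the prompt and before reading the completion and rating. No new feedback is collected.

If $\tau_n>1$, we return any policy in $\Pi$, since its regret is at most $2$ by (1). Otherwise put

$$K=6C,\qquad\beta=\log K,\qquad\lambda=\tau_n/100.$$

**Forecasts and weights.** We suppress the current prompt $x$ in the notation. A *forecast* $q=(\nu,v)$ consists of a distribution $\nu$ over completions and a vector $v\in[-1,2]^\Pi$. It defines truncated weights, uncovered masses and DRO residuals:

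$$\omega_\pi(y)=\frac{\pi(y)}{\max\{\pi(y),K\nu(y)\}},\qquad u_\pi=\sum_y(\pi(y)-K\nu(y))_+,\qquad D_\pi=R-v_\pi-g_\pi(y).$$

For an ordered pair $(\pi,\pi')$, write

$$w=\omega_{\pi'}-\omega_\pi,\qquad h=g_{\pi'}-g_\pi.$$

Where no truncation occurs, $Kw$ is the weight in (2).

**Testing the forecasts.** We use defensive forecasting (Vovk et al., 2005): a collection of gamblers bet against the forecast, and we choose the forecast so that their total capital cannot grow. A *completion bet* with stake $\psi(y)>-1$ multiplies a gambler's capital by $(1+\psi(y))/(1+\mathbb E_\nu\psi)$. A *reward bet* on $\pi$ with stake $a$ multiplies it by $1+aD_\pi$. Each gambler follows one of the rules below.

1. For each ordered pair $(\pi,\pi')$, four gamblers place completion bets with stakes
$$\psi_1=-\frac{wh}{4},\qquad\psi_2=\frac{\lambda(v_\pi-v_{\pi'})w}{2},\qquad\psi_3=\frac{|w|}{2},\qquad\psi_4=\frac12\Big(1-\frac{K\nu}{\pi}\Big)_+.$$
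2. For each ordered pair and each $V\in\mathcal V$, let $\alpha=V(x)-v_\pi$. One gambler places a reward bet on $\pi$ with stake $\alpha/36$. Another places a completion bet with stake $e^{\beta\alpha w/2}-1$.
3. For each ordered pair and each $m\in\mathcal M$, let $\alpha$ be $\frac\beta2(\mathbb E_mw-\mathbb E_\nu w)$ clipped to $[-1,1]$. Two gamblers bet as in group 2, using this $\alpha$.

Since $|\alpha|\le2$ and $|D_\pi|\le3$, all multipliers are positive. They are also continuous in $q$.

**Lemma 1.** *For every prompt and all current capitals, some forecast ensures that the total capital does not increase for any completion $y$ and any $R\in[0,1]$.*

*Proof.* The change in total capital has the form $A_q(y)+\sum_\pi B_{q,\pi}D_\pi$, where $A_q$ and $B_q$ are continuous in $q$ and $\mathbb E_\nu A_q=0$. The set of forecasts is compact and convex. By Brouwer's theorem, some $q$ equals the Euclidean projection of $q+(A_q,B_q)$ onto this set. For that $q$ and every forecast $(\nu',v')$,

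$$\langle A_q,\nu'-\nu\rangle+\langle B_q,v'-v\rangle\le0.$$

Take $\nu'$ to be the point mass at $y$, and take $v'_\pi=R-g_\pi(y)\in[-1,2]$. ∎

> **Algorithm 1: Balanced Direct Reward Optimisation (DRO-B)**
>
> **Inputs:** the dataset, the classes $\Pi,\mathcal V,\mathcal M$, the reference policy, and $\tau,C,\delta$.
>
> Give each of the three groups capital $1/3$, divided equally among its gamblers.
>
> **For** $t=1,\dots,n$:
> 1. Read $x_t$ and choose the lexicographically smallest forecast that satisfies Lemma 1.
> 2. Read $(y_t,R_t)$ and update the capitals.
>
> For each ordered pair, compute
> $$F(\pi,\pi')=\sum_{t=1}^n\left[w_t(y_t)\,\frac{D_{\pi,t}+D_{\pi',t}}2+\frac5K\,(u_{\pi,t}-u_{\pi',t})\right].$$
>
> **Output:** $\hat\pi\in\arg\min_{\pi\in\Pi}\max_{\pi'\in\Pi}F(\pi,\pi')$.

**Understanding the score.** The score is antisymmetric, and $F(\pi,\pi')$ measures the evidence for $\pi'$ over $\pi$. Its first part correlates the DRO residuals with the weights. Its second part penalises the policy that is less well covered.

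**Where the logarithm comes from.** The forecast $\nu$ need not be close to $\mu$. It only has to prevent the value error from correlating with $w$. The value error depends on the prompt alone, while $\mathbb E_\nu w^2\le2/K$. A gambler can therefore bet on their product with exponent $\beta=\log K$ and pay only a constant times the squared value error. The cost of searching through $\mathcal V$ is divided by this exponent.

## 4 Lower bounds

The next theorem shows that both statistical terms of Theorem 2 are necessary, even when both $\mathcal V$ and $\mathcal M$ are correct.

**Theorem 3.** *Let $\tau\in(0,1]$ and $C\ge4$, and let $n,d\ge1$ and $k\ge0$ be integers. There are a prompt distribution, a reference policy on three completions, and classes with $|\Pi|\le2^d$ and $|\mathcal V|,|\mathcal M|\le2^k$, for which the following holds. For every learner, possibly randomised and not restricted to $\Pi$, there is an instance with binary ratings, $\pi^*\in\Pi$, $V^*\in\mathcal V$, $\mu\in\mathcal M$ and $\pi^*\le C\mu$, on which, with probability at least $1/8$,*

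$$\mathrm{Reg}(\hat\pi)\gtrsim\min\left\{1,\ \min\Big\{\frac{Cd}{\tau n},\sqrt{\frac{Cd}{n}}\Big\}+\frac{Ck}{n\log C}\right\}.$$

*Proof.* See Appendix A.2. ∎

**Necessity of a value or behaviour model.** Together with Theorem 2 at $\delta=1/10$, this determines the minimax regret over classes of given sizes. Taking $k$ large shows that, with no restriction on $V^*$ or $\mu$, no sample size suffices uniformly to choose between even two policies. The value function of DRO can be replaced by a behaviour model, but one of the two is needed.

**Comparison with the DRO loss.** Minimising the original loss does not attain this rate.

**Proposition 1.** *There is an absolute constant $c_0$ with the following property. Let $C\ge c_0$, let $k\ge c_0$ be an integer, and let $\tau\in(0,1]$ and $n\ge Ck/\tau^2$. There is an instance with $|\Pi|=2$, $|\mathcal V|=2^k+1$, $\pi^*\in\Pi$, $V^*\in\mathcal V$ and $\pi\le C\mu$ for both $\pi\in\Pi$, on which, with probability at least $1/2$, every minimiser of the empirical DRO loss over $\Pi\times\mathcal V$ has regret $\gtrsim Ck/(\tau n)$.*

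*Proof.* See Appendix A.3. ∎

On this instance, at constant confidence, DRO-B has regret $\lesssim C/(\tau n)+Ck/(n\log C)$ with no knowledge of $\mu$.

## 5 Related work

**Squared losses for off-policy alignment.** DRO is closely related to path consistency learning (Nachum et al., 2017) and trajectory balance (Malkin et al., 2022). Z. Xu et al. (2026) describe the policy obtained when the soft value is replaced by the mean reward. Cao et al. (2026) prove finite-sample guarantees for the version that estimates the baseline from several completions of each prompt. These include an $n^{-1/2}$ bound under all-policy coverage and a pessimistic variant under single-policy coverage. Such groups of completions are unavailable in our setting.

**Offline KL-regularised bandits.** Zhao et al. (2025) prove a fast rate for a realisable reward class when $\mu=\pi_{\rm ref}$. For the class $\{V+g_\pi\}$, their bound is of order $D^2_{\pi^*}(\log|\Pi|+\log|\mathcal V|)/(\tau n)$ up to logarithms. Here $D^2_{\pi^*}$ is a class-dependent coverage coefficient that is in general not comparable with $C$. Ji et al. (2026) determine the tabular rate up to logarithms. Both papers prove lower bounds of the same form as our policy term. We include a short proof of that term because we need it with $V^*$ and $\mu$ held fixed. Theorem 2 separates the policy and value parts of the reward, and shows that only the policy part incurs the factor $1/\tau$.

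**Semiparametric estimation.** Removing a baseline by centring the action goes back to Robinson (1988), and is used by Krishnamurthy et al. (2018) and Nie and Wager (2021). Double robustness is standard in policy learning (Dudík et al., 2011; Foster and Syrgkanis, 2023), and E. Xu et al. (2025) apply it to preference data.

The closest precedents for our second term concern a scalar coefficient in a partially linear model. With sparse nuisances, the smaller of the two sparsities governs the bias (Bellec and Zhang, 2022). Gu et al. (2026) extend residual balancing (Athey et al., 2018) to general classes, and show that the stochastic error of the baseline enters only through its square; see also Gu (2026). The second-order role of nuisance complexity is due to this literature. We establish it for regularised policy learning under single-policy coverage, and find its exact coefficient $C/\log C$.

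**Tools.** Lemma 1 is an instance of defensive forecasting (Vovk et al., 2005), which Farina and Perdomo (2026) develop for rich outcome spaces. Selecting by the minimax of an antisymmetric score follows Baraud et al. (2017). The lower bound combines the confounding argument of Robins and Ritov (1997) with soft covering (Han and Verdú, 1993).

## 6 Conclusion and limitations

We have extended the uniqueness theorem for DRO to restricted value classes and finite samples. For finite classes, at least one of them correct, the worst-case cost of the unknown value function is of order $C\min\{\log|\mathcal V|,\log|\mathcal M|\}/(n\log C)$. This cost does not grow as the regularisation weakens.

The results are statistical. DRO-B enumerates its classes and solves a fixed-point problem over distributions on completions, so it is not a practical training method, and we report no experiments. We assume $\pi^*\in\Pi$ and take $C$ as an input. The lower bounds use noisy ratings. We do not claim that the approximation terms in Theorem 2 are optimal: when both classes are inexact, a bound involving the product of their errors may be smaller.

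## References

- S. Athey, G. Imbens and S. Wager. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *JRSS B*, 2018.
- Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.
- P. Bellec and C.-H. Zhang. De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 2022.
- H. Cao, Y. Yuan and T. Xie. Anatomy of off-policy policy gradient: importance sampling, KL regularization, and baselines. arXiv:2610.25725, 2026.
- M. Dudík, J. Langford and L. Li. Doubly robust policy evaluation and learning. *ICML*, 2011.
- G. Farina and J. C. Perdomo. Defensive generation. arXiv:2602.21390, 2026.
- D. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 2023.
- Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.
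- Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.
- K. Ji, Q. Di, H. Zhao, Q. Zhao and Q. Gu. On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141, 2026.
- A. Krishnamurthy, Z. S. Wu and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.
- N. Malkin, M. Jain, E. Bengio, C. Sun and Y. Bengio. Trajectory balance: improved credit assignment in GFlowNets. *NeurIPS*, 2022.
- O. Nachum, M. Norouzi, K. Xu and D. Schuurmans. Bridging the gap between value and policy based reinforcement learning. *NeurIPS*, 2017.
- X. Nie and S. Wager. Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*, 2021.
- R. Rafailov et al. Direct preference optimization: your language model is secretly a reward model. *NeurIPS*, 2023.
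- P. H. Richemond, Y. Tang, D. Guo et al. Offline regularised reinforcement learning for large language models alignment. arXiv:2405.19107, 2024.
- J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.
- P. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 1988.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- E. Xu, K. Ye, H. Zhou, L. Zhu, F. Quinzan and C. Shi. Doubly robust alignment for large language models. arXiv:2506.01183, 2025.
- Z. Xu, Q. Lu, C. Yu and T. Zhao. Approximation of log-partition function in policy mirror descent induces implicit regularization for LLM post-training. arXiv:2602.05933, 2026.
- Q. Zhao, K. Ji, H. Zhao, T. Zhang and Q. Gu. Towards a sharp analysis of offline policy learning for f-divergence-regularized contextual bandits. arXiv:2502.06051, 2025.

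# Appendix

## A Mathematical Proofs

### A.1 Proof of Theorem 2

We use one standard concentration inequality.

**Lemma 2.** *Let $(X_t)$ be adapted to a filtration $(\mathcal F_t)$, with $|X_t|\le1/2$. With probability at least $1-2e^{-\ell}$,*

$$\Big|\sum_{t=1}^n\big(X_t-\mathbb E[X_t|\mathcal F_{t-1}]\big)\Big|\le\sum_{t=1}^nX_t^2+\ell.$$

*Consequently, if $Z_t\in[0,B]$ is adapted and has conditional mean $\bar Z_t$, then with the same probability*

$$\sum_t\bar Z_t\le\tfrac32\sum_tZ_t+2B\ell,\qquad\sum_tZ_t\le2\sum_t\bar Z_t+4B\ell.\tag{3}$$

*Proof.* For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Hence $\mathbb E[e^{X_t-X_t^2}|\mathcal F_{t-1}]\le e^{\mathbb E[X_t|\mathcal F_{t-1}]}$. Apply Markov's inequality to the resulting supermartingale, and repeat with $-X_t$. For (3), take $X_t=Z_t/(2B)$ and use $X_t^2\le X_t/2$. ∎

**Conventions.** Assume $\tau_n\le1$. Fix $\pi'\in\Pi$ and consider the ordered pair $(\pi^*,\pi')$. Unindexed sums run over $t$, and we drop the index $t$. In these sums, a function of the completion is evaluated at $y_t$ unless it is inside an expectation.

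We apply Lemma 2 conditionally on the earlier rows and on $x_t$. For a fixed function of the prompt, we condition on the earlier rows only. There are eleven applications for each $\pi'$, so all of them hold together with probability at least $1-22|\Pi|e^{-\ell}\ge1-\delta$. We work on this event. The letter $c$ denotes an absolute constant that may change between lines.

Define

$$S=\sum wh,\qquad W=\sum w^2,\qquad N=\lambda W+\frac\ell\lambda,\qquad U=\sum u_{\pi^*},\qquad U'=\sum u_{\pi'}.$$

At each row, let

$$\xi=R-r(x,y),\qquad\Delta=V^*(x)-v_{\pi^*}\in[-2,2],\qquad j=\sum_y(\pi'(y)-\pi^*(y))h(y)\in[0,4].$$

By (1), $D_{\pi^*}=\xi+\Delta$. Also $j=\tau\mathrm{KL}(\pi'\|\pi^*)+\tau\mathrm{KL}(\pi^*\|\pi')$, so $\mathrm{Reg}(\pi')\le\mathbb E_\rho\, j$.

**Step 1: properties of the weights.** As a function of $\log\pi(y)$, the weight $\omega_\pi(y)$ is nondecreasing and 1-Lipschitz. Since $|h|\le2$, this gives

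$$|w|\le1,\qquad0\le wh\le2,\qquad w^2\le wh/\tau.\tag{4}$$

Next, $K\nu\omega_\pi=\min\{\pi,K\nu\}=\pi-(\pi-K\nu)_+$. Therefore

$$\mathbb E_\nu|w|\le\frac2K,\qquad|\mathbb E_\nu w|\le\frac{u_{\pi^*}+u_{\pi'}}K,\qquad j\le K\,\mathbb E_\nu[wh]+2(u_{\pi^*}+u_{\pi'}).\tag{5}$$

**Step 2: the first group of gamblers.** By Lemma 1, no gambler ends with capital above one. Each gambler in group 1 starts with at least $e^{-\ell}$ and has $|\psi_i|\le1/2$. The bounds $z-z^2\le\log(1+z)\le z$ give

$$\sum(\psi_i-\mathbb E_\nu\psi_i)\le\sum\psi_i^2+\ell,\qquad i=1,\dots,4.\tag{6}$$

For $i=1$, use $(wh)^2\le2wh$ to get $\sum\mathbb E_\nu[wh]\le\frac32S+4\ell$. With (5),

$$\sum j\le\tfrac32KS+4K\ell+2(U+U').\tag{7}$$

For $i=2$, use $|v_{\pi^*}-v_{\pi'}|\le3$ and (5) to get

$$\sum\frac{(v_{\pi^*}-v_{\pi'})w}2\le\tfrac94\lambda W+\frac\ell\lambda+\frac{3(U+U')}{2K}.\tag{8}$$

For $i=3$, we get $W\le\sum|w|\le4n/K+4\ell$. If $\tau_n=\sqrt{C\ell/n}$, this implies $\tau_nW\le5\ell/\tau_n$. If $\tau_n=\tau$, then (4) gives $\tau_nW\le S$. In both cases,

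$$\tau_nW\le S+5\ell/\tau_n.\tag{9}$$

For $i=4$, let $f=(1-K\nu/\pi^*)_+$, so that $u_{\pi^*}=\mathbb E_{\pi^*}f$. Where $f>0$ we have $\nu\le\pi^*/K$, so $\mathbb E_\nu f\le u_{\pi^*}/K$. Inequalities (6) and (3) give in turn

$$\sum f\le\frac{2U}K+4\ell,\qquad\sum\mathbb E_\mu f\le\frac{3U}K+8\ell.$$

Put $\kappa_x=\sum_y(\pi^*(y)-C\mu(y))_+\in[0,1]$. Then $u_{\pi^*}\le C\,\mathbb E_\mu f+\kappa_x$, and $\sum\kappa_x\le2n\kappa+4\ell$ by (3). As $K=6C$, we obtain $U\le U/2+8C\ell+2n\kappa+4\ell$. Hence

$$U\le4n\kappa+4K\ell.\tag{10}$$

**Step 3: the other two groups.** Fix $V\in\mathcal V$ and $m\in\mathcal M$ attaining $\varepsilon_{\mathcal V}$ and $\varepsilon_{\mathcal M}$. Let $\alpha$ be the coefficient associated with either one. Put $\ell'=\ell+\log|\mathcal V|$ or $\ell'=\ell+\log|\mathcal M|$ accordingly. The two associated gamblers each start with at least $e^{-\ell'}$.

For the reward bet, $X=\alpha D_{\pi^*}/36$ has conditional mean $\alpha\Delta/36$, and $X^2\le\alpha^2/144$. The capital bound gives $\sum X\le\sum X^2+\ell'$. Lemma 2 then gives $\sum\alpha\Delta/36\le2\sum X^2+2\ell'$, so

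$$\sum\alpha\Delta\le\tfrac12\sum\alpha^2+72\ell'.\tag{11}$$

For the completion bet, the power series shows that $e^{\beta z}\le1+\beta z+Kz^2$ for $|z|\le1$. Take $z=\alpha w/2$ and use $\mathbb E_\nu w^2\le2/K$. This yields $\log\mathbb E_\nu e^{\beta\alpha w/2}\le\frac\beta2\alpha\,\mathbb E_\nu w+\frac12\alpha^2$. The capital bound now gives

$$\sum\alpha(w-\mathbb E_\nu w)\le\frac{\sum\alpha^2+2\ell'}\beta.\tag{12}$$

**Step 4: the effect of the value error.** Let

$$\mathcal E=\frac\ell\lambda+\min\left\{\frac{\log|\mathcal V|}\beta+\frac{n\varepsilon_{\mathcal V}^2}\lambda,\ \frac{\log|\mathcal M|}\beta+\frac{n\varepsilon_{\mathcal M}^2}\lambda\right\}.$$

We claim that

$$\sum\Delta w\le20\lambda W+\frac{2(U+U')}K+c\,\mathcal E.\tag{13}$$

We prove this for each entry of the minimum, using $\beta\ge1\ge\lambda$.

*The value class.* Here $\Delta=\alpha+\eta$ with $\eta=V^*(x)-V(x)$. By (3), $\sum\eta^2\le2n\varepsilon_{\mathcal V}^2+4\ell$. Inequality (11) and $-\alpha\eta\le\alpha^2/4+\eta^2$ give $\sum\alpha^2\le4\sum\eta^2+288\ell'$. By (12), (5) and $\eta w\le\lambda w^2+\eta^2/(4\lambda)$,

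$$\begin{aligned}\sum\Delta w&=\sum\alpha(w-\mathbb E_\nu w)+\sum\alpha\,\mathbb E_\nu w+\sum\eta w\\&\le\frac{4\sum\eta^2+290\ell'}\beta+\frac{2(U+U')}K+\lambda W+\frac{\sum\eta^2}{4\lambda}.\end{aligned}$$

This proves the first case.

*The behaviour class.* Now put

$$b=\mathbb E_mw-\mathbb E_\nu w,\qquad\eta=\mathbb E_\mu w-\mathbb E_mw,\qquad T=\sum|\eta|,\qquad H^2=\sum_y\big(\sqrt{m(y)}-\sqrt{\mu(y)}\big)^2.$$

Write $m-\mu=2\sqrt\mu(\sqrt m-\sqrt\mu)+(\sqrt m-\sqrt\mu)^2$. By Cauchy–Schwarz,

$$|\eta|\le2H\sqrt{\mathbb E_\mu w^2}+H^2\le\lambda\,\mathbb E_\mu w^2+2H^2/\lambda.$$

Applying (3) to $w^2$ and to $H^2$ gives

$$T\le\tfrac32\lambda W+c\,(n\varepsilon_{\mathcal M}^2+\ell)/\lambda.\tag{14}$$

Since $\alpha$ is $\beta b/2$ clipped to $[-1,1]$, we have

$$\alpha^2\le\tfrac\beta2\alpha b,\qquad|b-2\alpha/\beta|\le\alpha b.\tag{15}$$

Decompose $b=(w-\mathbb E_\nu w)+(\mathbb E_\mu w-w)-\eta$, multiply by $\alpha$ and sum. Bound the first part by (12) and (15), and the second by Lemma 2 applied to $\lambda\alpha w$. This gives $\sum\alpha b\le\frac12\sum\alpha b+2\ell'/\beta+N+T$, that is,

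$$\sum\alpha b\le4\ell'/\beta+2N+2T.$$

Using (15), $|\Delta|\le2$ and (11), we deduce

$$\sum\Delta b\le\frac2\beta\sum\alpha\Delta+2\sum\alpha b\le\frac52\sum\alpha b+\frac{144\ell'}\beta\le\frac{154\ell'}\beta+5N+5T.$$

Finally, $w=(w-\mathbb E_\mu w)+\eta+b+\mathbb E_\nu w$. Lemma 2 applied to $\lambda\Delta w$ gives $\sum\Delta(w-\mathbb E_\mu w)\le4N$. Hence

$$\sum\Delta w\le9N+7T+\frac{154\ell'}\beta+\frac{2(U+U')}K.$$

By (14), the coefficient of $\lambda W$ is at most $9+21/2<20$. This proves (13).

**Step 5: selection.** The average residual in the score is

$$\frac{D_{\pi^*}+D_{\pi'}}2=\xi+\Delta+\frac{v_{\pi^*}-v_{\pi'}}2-\frac h2.$$

Lemma 2 applied to $\lambda w\xi$ gives $\sum w\xi\le N$. Adding (8), (13) and the coverage penalty,

$$F(\pi^*,\pi')\le-\frac S2+25\lambda W+\frac{17U}{2K}-\frac{3U'}{2K}+c\,\mathcal E.$$

By (9), $25\lambda W=\tau_nW/4\le S/4+c\,\mathcal E$. By (7),

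$$-\frac S4\le-\frac{\sum j}{6K}+\frac{2\ell}3+\frac{U+U'}{3K}.$$

The total coefficient of $U'$ remains negative, and (10) bounds $U$. Thus, for every $\pi'\in\Pi$,

$$F(\pi^*,\pi')\le-\frac{\sum j}{6K}+\mathcal E',\qquad\text{where }\mathcal E'=c\,(\mathcal E+n\kappa/K).$$

In particular, $\max_{\pi'}F(\pi^*,\pi')\le\mathcal E'$. Take $\pi'=\hat\pi$. Antisymmetry and the definition of $\hat\pi$ give

$$\frac{\sum j}{6K}-\mathcal E'\le F(\hat\pi,\pi^*)\le\max_{\pi'}F(\hat\pi,\pi')\le\max_{\pi'}F(\pi^*,\pi')\le\mathcal E'.$$

A last application of (3), to $j$, yields

$$n\,\mathrm{Reg}(\hat\pi)\le\tfrac32\sum j+8\ell\le18K\mathcal E'+8\ell.$$

Substituting the values of $K$, $\beta$ and $\lambda$ completes the proof. ∎

### A.2 Proof of Theorem 3

Let the completions be $\{-1,0,1\}$, with $\pi_{\rm ref}$ uniform. Suppose that the reward at a prompt is $r(y)=a+\sigma\gamma y$, with $\sigma\in\{-1,1\}$ and $\gamma>0$. The optimal policy there is $\pi_\sigma(y)\propto e^{\sigma\gamma y/\tau}$, and the optimal value is $a+\Phi(\gamma)$, where

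$$\Phi(\gamma)=\tau\log\frac{1+2\cosh(\gamma/\tau)}3\ge\frac14\min\Big\{\frac{\gamma^2}\tau,\gamma\Big\}.$$

For $\gamma\le\tau$, the inequality follows from $\cosh z\ge1+z^2/2$ and $\log(1+z^2/3)\ge z^2/4$ on $[0,1]$. For $\gamma>\tau$, it follows by convexity. Every distribution $\pi$ satisfies

$$\tau\mathrm{KL}(\pi\|\pi_+)+\tau\mathrm{KL}(\pi\|\pi_-)\ge-2\tau\log\sum_y\sqrt{\pi_+(y)\pi_-(y)}=2\Phi(\gamma).\tag{16}$$

We give one construction for each term. The theorem follows by choosing the construction with the larger bound. In both, every completion has behaviour probability at least $1/C$, so $\pi^*\le C\mu$.

**The policy term.** Take $d$ equally likely prompts and $\mu(\pm1|x)=1/C$. For $\sigma\in\{-1,1\}^d$, let

$$r(x,y)=\tfrac12+\sigma_x\gamma y,\qquad\gamma=\tfrac1{10}\min\{1,\sqrt{Cd/n}\}.$$

These instances have $2^d$ optimal policies, one optimal value function and one behaviour policy.

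The KL divergence between Bernoulli laws with means $\frac12\pm\gamma$ is at most $22\gamma^2$. Two sign vectors that differ in one coordinate therefore give data laws with divergence at most $44n\gamma^2/(Cd)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniform prior, any estimate of a given sign is thus wrong with probability at least $1/4$.

Estimate $\sigma_x$ by the sign $s$ that minimises $\mathrm{KL}(\hat\pi(\cdot|x)\|\pi_s)$. For some $\sigma$, the fraction of wrong signs has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. On that event, (16) gives

$$\mathrm{Reg}(\hat\pi)\ge\frac{\Phi(\gamma)}8\gtrsim\min\Big\{1,\frac{Cd}{\tau n},\sqrt{\frac{Cd}n}\Big\}.$$

The right side is at least $\min\{1,C/n\}$. This already proves the theorem when $k<16$.

**The value and behaviour term.** Let $k\ge16$ and $p=\min\{1,Ck/(100n\log C)\}$. Take $8n^2$ equally likely *active* prompts with total probability $p$, and one further prompt with probability $1-p$.

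A labelling $\zeta$ assigns a label in $\{-1,0,1\}$ to each active prompt. Given $\zeta$ and a single sign $\sigma$, define on active prompts

$$\mu_\zeta(y|x)=\frac1C+\frac14\mathbf 1\{y=\zeta(x)\}\quad(y=\pm1),\qquad r_{\sigma,\zeta}(x,y)=\frac12+\sigma\Big(\frac y{20}-\frac{\zeta(x)}4\Big).$$

The completion $0$ receives the remaining probability, which is at least $1/4$. Let $\bar\mu$ be the distribution with $\bar\mu(\pm1)=5/(4C)$. On the inactive prompt, use behaviour $\bar\mu$ and reward $1/2$. The optimal policy depends only on $\sigma$, so $|\Pi|=2$.

*Random labels hide the sign.* Draw the labels independently, with $\mathbb P(\zeta(x)=1)=\mathbb P(\zeta(x)=-1)=1/C$. For every active $x$ and every $y$,

$$\mathbb E_\zeta\,\mu_\zeta(y|x)=\bar\mu(y),\qquad\mathbb E_\zeta\Big[\mu_\zeta(y|x)\Big(\frac y{20}-\frac{\zeta(x)}4\Big)\Big]=\frac y{16C}-\frac y{16C}=0.$$

So, for either sign, averaging over the label gives $y\sim\bar\mu$ and an independent fair rating. Let $Q$ be the law of $n$ independent rows with this conditional law and prompts drawn from $\rho$.

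Fix $\sigma$, and let $\Lambda_\zeta$ be the likelihood ratio of the data law under $(\sigma,\zeta)$ with respect to $Q$. Let $A$ be the event that no active prompt repeats. Its complement has probability at most $1/16$ under all these laws. On $A$, independence of the labels gives $\mathbb E_\zeta\Lambda_\zeta=1$.

*The likelihood ratio is rarely large.* An inactive row contributes the factor $1$ to $\Lambda_\zeta$. A row with label $0$ contributes at most $(1-2/C)/(1-5/(2C))\le1+4/(3C)$. Since rewards lie in $[0.2,0.8]$, a row with a nonzero label contributes at most $1.6\cdot0.4C\le C$. Under the joint law in which $\zeta$ is random and the data come from $(\sigma,\zeta)$, it follows that

$$\mathbb E(\log\Lambda_\zeta)_+\le np\Big(\frac4{3C}+\frac{2\log C}C\Big)\le\frac{3np\log C}C\le\frac{3k}{100}.$$

With $B=2^{k/2}$, Markov's inequality gives $\mathbb P(\Lambda_\zeta>B)\le1/8$ under this joint law.

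*A small family of labellings suffices.* Draw $M=2^{k-1}$ labellings independently. Let $\bar P_\sigma$ be the uniform mixture of their data laws, and let $\bar\Lambda$ be its likelihood ratio with respect to $Q$.

For a fixed dataset in $A$, the variable $\Lambda_\zeta\mathbf 1\{\Lambda_\zeta\le B\}$ has variance at most $B$. Hence

$$\mathbb E|\bar\Lambda-1|\le\sqrt{B/M}+2\,\mathbb E_\zeta[\Lambda_\zeta\mathbf 1\{\Lambda_\zeta>B\}].$$

Outside $A$, use $|\bar\Lambda-1|\le\bar\Lambda+1$. Integrating against $Q$ and dividing by two,

$$\mathbb E\,\mathrm{TV}(\bar P_\sigma,Q)\le\tfrac12\sqrt{B/M}+\tfrac18+\tfrac1{16}\le\tfrac14.$$

This holds for both signs, so some fixed family of $M$ labellings has $\mathrm{TV}(\bar P_+,\bar P_-)\le1/2$. That family generates at most $M$ behaviour policies and at most $2M=2^k$ optimal value functions. We take these as $\mathcal M$ and $\mathcal V$.

*Conclusion.* By (1), the regret depends on the instance only through $\sigma$. Estimate $\sigma$ by the sign under which $\hat\pi$ has the smaller regret. On some instance of the family, this estimate is wrong with probability at least $1/4$. When it is wrong, (16) gives

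$$\mathrm{Reg}(\hat\pi)\ge p\,\Phi(1/20)\ge\frac p{1600}\gtrsim\min\Big\{1,\frac{Ck}{n\log C}\Big\}.\qquad∎$$

### A.3 Proof of Proposition 1

Let $a=1/100$ and $c_0=4/a^2$. Take $k$ equally likely prompts, completions $\{0,1\}$, a uniform reference policy and $\mu(1|x)=1/C$. The ratings are independent fair coins, so $\pi^*=\pi_{\rm ref}$ and $V^*=1/2$. Put

$$\epsilon=a\sqrt{k/n},\qquad\gamma=\sqrt C\,\epsilon\le a\tau.$$

Let $\Pi=\{\pi^*,\pi_1\}$ with $\pi_1(y|x)\propto e^{-\gamma y/\tau}$. Then $g_{\pi_1}=b-\gamma y$, where

$$b=-\tau\log\frac{1+e^{-\gamma/\tau}}2\in[\gamma/4,\gamma/2].$$

By Pinsker's inequality, $\mathrm{Reg}(\pi_1)\ge\frac\tau2\tanh^2(\gamma/(2\tau))\gtrsim Ck/(\tau n)$. Let $\mathcal V$ consist of $V^*$ and the functions $V_s(x)=\frac12-b+\epsilon s_x$, for $s\in\{-1,1\}^k$. It remains to show that DRO selects $\pi_1$.

Write $\xi_t=R_t-\frac12$, $Z_x=\sum_t\xi_t\mathbf 1\{x_t=x\}$ and $Z=\sum_x|Z_x|$. We have $\mathbb EZ_x^2=n/(4k)$ and, since $n\ge k$, $\mathbb EZ_x^4\le4(\mathbb EZ_x^2)^2$. Hölder's inequality gives $\mathbb E|Z_x|\ge(\mathbb EZ_x^2)^{3/2}/(\mathbb EZ_x^4)^{1/2}$, so $\mathbb EZ\ge\sqrt{nk}/4$. Changing one row changes $Z$ by at most one, so $\mathrm{Var}(Z)\le n/2$ by the Efron–Stein inequality.

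By the inequalities of Chebyshev and Markov, the bounds

$$Z\ge\frac{\sqrt{nk}}8,\qquad\sum_ty_t\le\frac{10n}C,\qquad\Big|\sum_t\xi_t\Big|\le2\sqrt n,\qquad\Big|\sum_t\xi_ty_t\Big|\le2\sqrt{n/C}$$

hold together with probability at least $1-32/k-1/10-2/16\ge1/2$. We work on this event.

Let $G(\pi,V)$ be the sum of squared empirical residuals minus $\sum_t\xi_t^2$, so that $G(\pi^*,V^*)=0$. Let $\hat s_x$ be the sign of $Z_x$, with ties broken arbitrarily. Since $2a\sqrt k\le a^2k$,

$$G(\pi_1,V_{\hat s})\le2n\epsilon^2+2\gamma^2\sum_ty_t+2\gamma\Big|\sum_t\xi_ty_t\Big|-2\epsilon Z\le24a^2k-2\epsilon Z.$$

This is negative, because $2\epsilon Z\ge ak/4=25a^2k$. For every $s$, we also have

$$G(\pi^*,V_s)\ge n(b-\epsilon)^2-4b\sqrt n-2\epsilon Z\ge a^2k\Big[\big(\tfrac{\sqrt C}4-1\big)^2-\sqrt C\Big]-2\epsilon Z.$$

The bracket exceeds $24$ for $C\ge c_0$. Thus $(\pi_1,V_{\hat s})$ has strictly smaller empirical loss than every pair containing $\pi^*$, and every minimiser uses $\pi_1$. ∎
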